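\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\bd}{\bar{\mathbf{d}}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Short Lyapunov Proof for the\\ Filtering Homogeneous Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Ping, Zimenko, Polyakov and Efimov on the filtering homogeneous observer for an observable linear multi-input multi-output (MIMO) plant. Finite-time stability of the error is obtained from one Lyapunov function, and feasibility of the tuning linear matrix inequality (LMI) from one induction. Stability is proved under the original conditions: the homogeneity degree lies in $[-1/(\tilde n+1),0)$, where $\tilde n$ is the observability index, and the decay rate in the LMI exceeds half the damping parameter of the observer. The continuous and the discontinuous observers are treated together, and an explicit settling-time bound is obtained.
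\end{abstract}

\section{Introduction}
An observer recovers the state of a plant from its input and output. A linear observer \cite{Luenberger} does so asymptotically, and a quadratic Lyapunov function describes its admissible gains by an LMI \cite{Boyd}. For observers that converge in finite time, such descriptions are much harder to obtain.

The usual source of finite-time convergence is homogeneity: an asymptotically stable system that is homogeneous of negative degree reaches the origin in finite time \cite{Bhat}, \cite{Polyakov}. Observers of this kind are available for integrator chains \cite{Levant}, \cite{Perruquetti}, \cite{Andrieu}, \cite{Moreno} and for MIMO plants \cite{Zimenko}. Typically, either the degree is kept near zero or the gains are fixed one after another. Recent work certifies gains by numerical optimization \cite{Aldana} or by computer-generated Lyapunov functions \cite{Zapf}.

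A homogeneous observer with an output filter is studied in \cite{Jbara}. A variant tuned by an LMI is introduced for the integrator chain in \cite{Nekhoroshikh}. Ping, Zimenko, Polyakov and Efimov \cite[Theorem 3]{Ping} extend it to every observable linear plant and to every negative degree down to that of a high order sliding mode (HOSM). Theirs is the only proof of this theorem known to us. It follows a trajectory through three consecutive stages. The second stage is handled by contradiction, and the third by a pair of coupled differential inequalities. Bounds on the state are carried from stage to stage, and a separate theorem then turns convergence into stability. Feasibility of the LMI is imported, by duality, from results on homogeneous control.

\medskip
\noindent\textit{Contributions}:
\begin{itemize}
\item Theorem 3 of \cite{Ping} is proved in full, with no use of the auxiliary results of that paper. Stability, convergence and a settling-time bound all come from one Lyapunov function. The new idea is to dilate the error by the larger of two scales: the scale used by the observer, and the homogeneous norm of the error measured against a large ball.
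\item The HOSM degree requires no additional argument. A term that is made small in \cite{Ping} only has to be bounded here. This matters, because at the HOSM degree the matrix defining this term does not tend to zero.
\item At the HOSM degree, the same computation gives an explicit size of matched perturbations that the observer rejects.
\end{itemize}

Several ingredients are borrowed. The variable $\delta$ below, the dilated error, the use of the homogeneous norm when the observer's scale is small, and a product of a power of the scale with an exponential of a quadratic form all occur, in different stages, in \cite{Ping}. Implicitly defined Lyapunov functions go back to Korobov \cite{Korobov}; we use the form given in \cite{Polyakov}. The pair of matrix inequalities that makes a varying scale harmless is familiar from dynamic high-gain scaling \cite{Praly}, \cite{Krishnamurthy}. Our induction for it follows the classical recursive observer design (see \cite{Gauthier}), and a similar matrix is used in \cite{Ping} to append the filter.

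Section 2 describes the observer, and Section 3 collects the preliminaries. Section 4 introduces the Lyapunov function and states the results. The proofs are in the appendix.

\medskip
\noindent\textit{Notation}: $|\cdot|$ is the Euclidean norm; $\zero$ is a zero vector or matrix; $I$ or $I_n$ is an identity matrix; $\succ$ and $\preceq$ refer to the usual order on symmetric matrices; $\lfloor s\rceil^{p}=|s|^p\sign(s)$ and $s_-=\max\{0,-s\}$ for $s\in\R$; ``a.e.'' means almost everywhere.

\section{Problem Statement}
The plant is
\[
\dot x=Ax+Bu+Eq,\qquad y=Cx,
\]
with state $x\in\R^n$, output $y\in\R^k$, known input $u$ and unknown perturbation $q$. We take $q=\zero$ except in Section \ref{sec:rob}. The pair $\{A,C\}$ is observable, and $\tilde n$ is the least integer such that $C,CA,\dots,CA^{\tilde n-1}$ have trivial common kernel.

Fix any $G_0\in\R^{n\times n}$ and $L_0\in\R^{n\times k}$ such that $A_0=A+L_0C$ satisfies
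\begin{equation}\label{eq:G0}
A_0G_0=(G_0+I_n)A_0,\qquad CG_0=\zero.
\end{equation}
This is the only property of the parameters of \cite{Ping} that we need.\footnote{It is identity (22) of \cite{Ping}. With $Y_0=-(I_n+G_0)L_0$ it becomes the linear system $AG_0-G_0A+Y_0C=A$, $CG_0=\zero$. In equation (19) of \cite{Ping} the commutator is printed with the opposite sign.} Such matrices exist. Indeed, by the dual Brunovsk\'y form \cite{Brunovsky}, an output injection turns the plant, in a suitable basis, into decoupled integrator chains observed through their first coordinates. One then takes $G_0=\diag(0,1,2,\dots)$ on each chain.

Given a degree $\nu$ and a damping parameter $\gamma>0$, put $G_{\dn}=I_n+\nu(G_0+I_n)$ and $\dn(s)=e^{sG_{\dn}}$. The observer of \cite{Ping} is
\[
\left\{
\begin{aligned}
\dot z&=Az+Bu+L_0(Cz-y)+\sigma^{\nu-1}\dn(\ln\sigma)L\psi,\\
\dot\psi&=Cz-y+\sigma^{\nu}\tilde L\psi,\\
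\dot\xi&=|\psi^{\top}\dot\psi|-\gamma\lfloor\delta\rceil^{1+\nu/2},
\end{aligned}
\right.
\qquad
\begin{aligned}
\delta&=\xi-|\psi|^2/2,\\
\sigma&=\sqrt{\max\{\xi,|\psi|^2/2\}},
\end{aligned}
\]
where $z\in\R^n$, $\psi\in\R^k$ and $\xi\in\R$. Denote
\[
\zeta=\begin{pmatrix}\psi\\ z-x\end{pmatrix},\quad
\bar A_0=\begin{pmatrix}\zero&C\\ \zero&A_0\end{pmatrix},\quad
\bar G=\begin{pmatrix}I_k&\zero\\ \zero&G_{\dn}\end{pmatrix},\quad
\bar L=\begin{pmatrix}\tilde L\\ L\end{pmatrix},\quad
\bar C=(I_k\;\;\zero),
\]
and let $\bd(s)=e^{s\bar G}$, $\Phi(\sigma)=\sigma^{\nu}\bd(\ln\sigma)$. The error $\varepsilon_\sigma=(\zeta,\xi)$ obeys
\begin{equation}\label{eq:err}
\dot\zeta=\bar A_0\zeta+\Phi(\sigma)\bar Lw,\qquad
\dot\xi=|\psi^{\top}\dot\psi|-\gamma\lfloor\delta\rceil^{1+\nu/2},
\end{equation}
where $w=\psi/\sigma$, so that $|w|\le\sqrt2$. On the set $\{\sigma=0\}$, which has measure zero, the term $\Phi(\sigma)\bar Lw$ is defined to be $\zero$. If the right-hand side is discontinuous, solutions are those of Filippov \cite{Filippov}. The task is to prove that gains taken from an always feasible LMI make \eqref{eq:err} finite-time stable.

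\section{Generalized homogeneity}
\subsection{Linear dilation}
The group $\dn(s)=e^{sG}$, $s\in\R$, is a \emph{dilation} if all eigenvalues of $G$ have positive real parts. A vector field $f$ is $\dn$-\emph{homogeneous of degree} $\nu$ if $f(\dn(s)x)=e^{\nu s}\dn(s)f(x)$ for all $s$ and $x$. A scalar function $W$ is $\dn$-homogeneous of degree $\mu$ if $W(\dn(s)x)=e^{\mu s}W(x)$.

\subsection{Canonical homogeneous norm}\label{sec:norm}
Let $P\succ0$, $\|x\|=\sqrt{x^{\top}Px}$ and $2\beta P\preceq PG+G^{\top}P\preceq2\alpha P$ with $\beta>0$. For $x\ne\zero$ we have $\frac{d}{ds}\ln\|\dn(s)x\|\in[\beta,\alpha]$. Hence the equation
\[
\|\dn(-\ln\|x\|_{\dn})x\|=1
\]
defines a unique number $\|x\|_{\dn}>0$, called the \emph{canonical homogeneous norm} \cite{Polyakov}, and $\|\dn(-\ln r)x\|\le1$ for $r\ge\|x\|_{\dn}$. This function is homogeneous of degree $1$, and it is $C^1$ for $x\neq\zero$ by the implicit function theorem. It lies between $\|x\|^{1/\alpha}$ and $\|x\|^{1/\beta}$, so it extends continuously by $\|\zero\|_{\dn}=0$.

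\subsection{Finite-time stability}
A system is \emph{globally uniformly finite-time stable} if its origin is Lyapunov stable and every solution vanishes identically after a time that is a locally bounded function of the initial state. We integrate differential inequalities by means of the following elementary fact.

\begin{lemma}\label{lem:cmp}
Let $f\ge0$ be continuous on $[t_0,t]$, and let $h\in\R$. Suppose that on the set $\{f>0\}$ the function $f$ is locally absolutely continuous and $\dot f\le h$ a.e. Then $f(t)\le\max\{0,f(t_0)+h(t-t_0)\}$.
\end{lemma}

\section{Filtering homogeneous observer}
\subsection{Basic ideas of the analysis}
Let $\mu=-\nu>0$ and $\|\zeta\|=\sqrt{\zeta^{\top}\bar P\zeta}$, where $\bar P$ solves the LMI \eqref{eq:lmi} below. In the coordinates $\bd(-\ln\sigma)\zeta$ the correction term of \eqref{eq:err} becomes linear, so the LMI applies directly. However, these coordinates blow up when $\sigma$ is small compared with the error. We therefore stop dilating at a sphere of radius $R$:
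\begin{equation}\label{eq:U}
r=\max\{\sigma,\|\zeta/R\|_{\bd}\},\qquad
\eta=\bd(-\ln r)\zeta,\qquad V=\|\eta\|^2,\qquad U=re^{cV},
\end{equation}
with $U=0$ if $r=0$. Thus $V\le R^2$ always, and $V=R^2$ whenever $r>\sigma$.

If $r>\sigma$, we are using a different scale from the observer. The resulting error is linear in $R$, whereas the dissipation given by the LMI is quadratic in $R$. So $r$ decreases when $R$ is large. If $r=\sigma$ and $\delta\ge0$, any growth of $\ln r$ is paid for by the decay of $cV$. In both cases $U$ decreases. It can grow only while $\delta<0$, and then $\delta_-$ decreases. This leads to the function
\begin{equation}\label{eq:W}
W=U^{\mu}+(1+2M/\gamma)\,\delta_-^{\mu/2}.
\end{equation}

\subsection{Main results}
The following is Theorem 3 of \cite{Ping}, supplemented by the estimate \eqref{eq:decay}.

\begin{theorem}\label{thm:main}
Let $q=\zero$, let $\{A,C\}$ be observable, let \eqref{eq:G0} hold, and let $\gamma>0$, $\nu>-1/\tilde n$. For every $\rho>0$ the LMI
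\begin{equation}\label{eq:lmi}
\begin{gathered}
\bar P\bar A_0+\bar A_0^{\top}\bar P+\bar Y\bar C+\bar C^{\top}\bar Y^{\top}+\rho(\bar P\bar G+\bar G^{\top}\bar P)\preceq0,\\
\bar P\bar G+\bar G^{\top}\bar P\succ0,\qquad\bar P=\bar P^{\top}\succ0
\end{gathered}
\end{equation}
has a solution $(\bar P,\bar Y)$. Moreover:
\begin{itemize}
\item[1)] System \eqref{eq:err} is homogeneous of degree $\nu$ for the dilation $\dn_\sigma(s)=\diag(\bd(s),e^{2s})$.
\item[2)] Its right-hand side is continuous if $\nu>-\frac1{\tilde n+1}$. If $\nu=-\frac1{\tilde n+1}$, it is piecewise continuous: it is locally bounded, and continuous outside $\{\sigma=0\}$.
\item[3)] Let $\nu\in[-\frac1{\tilde n+1},0)$ and $\bar L=\bar P^{-1}\bar Y$, where $(\bar P,\bar Y)$ is any solution of \eqref{eq:lmi} with $\rho>\gamma/2$. Then \eqref{eq:err} is globally uniformly finite-time stable. With the constants \eqref{eq:const}, every solution satisfies
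\begin{equation}\label{eq:decay}
W(\varepsilon_\sigma(t))\le\max\left\{0,\;W(\varepsilon_\sigma(0))-\tfrac{\mu\gamma}{2}\,t\right\},\qquad t\ge0,
\end{equation}
so the settling time is at most $2W(\varepsilon_\sigma(0))/(\mu\gamma)$.
\end{itemize}
\end{theorem}

The condition $\nu>-1/\tilde n$ is implicit in \cite{Ping}. We shall see that $1+\tilde n\nu$ is an eigenvalue of $\bar G$, so without it $\dn_\sigma$ is not a dilation and \eqref{eq:lmi} has no solution.

The constants in 3) are as follows. Put $F=\bar A_0+\bar L\bar C$ and $Q=\bar P\bar G+\bar G^{\top}\bar P$. Choose $\alpha,\beta,\kappa>0$ such that
\begin{equation}\label{eq:kappa}
2\beta\bar P\preceq Q\preceq2\alpha\bar P,\qquad
\tfrac12\left|(\bar C\eta)^{\top}\bar CF\eta\right|+\tfrac\gamma4|\bar C\eta|^2\le\kappa\|\eta\|^2\quad\text{for all }\eta.
\end{equation}
Let $D$ be the supremum of $\|(\Phi(s)-sI)\bar Lw\|$ over $0<s\le1$ and $|w|\le\sqrt2$, which will be shown to be finite. Then set
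\begin{equation}\label{eq:const}
a=\beta(2\rho-\gamma),\qquad c=\frac\kappa a,\qquad R=1+\frac{2D}{a},\qquad
M=e^{\mu cR^2}\kappa R^2(1+2\alpha cR^2).
\end{equation}

Step 4b) of the proof in \cite{Ping} relies on $\Phi(s)-sI\to\zero$ as $s\to0$. For $\nu=-\frac1{\tilde n+1}$ the limit is a nonzero projector, so that step does not apply as written. The free radius $R$ removes the need for this limit.

\subsection{Robustness analysis}\label{sec:rob}
A perturbation $q$ adds $-\bar Eq$ to $\dot\zeta$, where $\bar E=\left(\begin{smallmatrix}\zero\\E\end{smallmatrix}\right)$. Corollary 2 of \cite{Ping} treats sufficiently small matched perturbations through a converse Lyapunov theorem. Our function gives an explicit threshold.

\begin{corollary}\label{cor:rob}
Let the observer be tuned as in Theorem \ref{thm:main}, item 3), with $\nu=-\frac1{\tilde n+1}$, and let $(\tilde n+1)G_{\dn}E=E$. If $\omega\geq0$ and $8\kappa\omega^2<\gamma a^2$, then the perturbed error system is globally finite-time stable, uniformly over all measurable $q$ with $\|\bar Eq(t)\|\le\omega$.
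\end{corollary}

\section{Conclusions}
For the degrees and gains admitted in \cite{Ping}, the error of the filtering homogeneous observer has the Lyapunov function \eqref{eq:W}, built directly from the solution of the tuning LMI. Its decay gives stability and finite-time convergence at once, including at the HOSM degree. The observer itself is unchanged, and we refer to \cite{Ping} for simulations and for the effect of measurement noise.

\section{Appendix}
\subsection{The proof of Lemma \ref{lem:cmp}}
Assume $f(t)>0$. If $f$ has no zero in $[t_0,t]$, integrate. Otherwise let $t'$ be its last zero. Integration gives $0<f(t)\le h(t-t')$, so $h>0$ and $f(t)\le h(t-t_0)$. \hfill$\square$

\subsection{The proof of Theorem \ref{thm:main}}
Steps 1--3 prove the feasibility of the LMI and items 1) and 2). Step 4 proves item 3).

\medskip
\noindent\textbf{1) Eigenspaces of $\bar G$.}
Write $\bar G=I+\nu N$ with $N=\diag(\zero,I_n+G_0)$. By \eqref{eq:G0}, $\bar A_0N=(N+I)\bar A_0$ and $\bar CN=\zero$. Hence
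\[
\bar C\bar A_0^{\,i}N=i\,\bar C\bar A_0^{\,i},\qquad i=0,\dots,\tilde n.
\]
The matrices $\bar C\bar A_0^{\,i}$, $0\le i\le\tilde n$, have trivial common kernel, because $\bar C\bar A_0^{\,i}=(\zero\;\;CA_0^{i-1})$ for $i\ge1$ and output injection preserves $\tilde n$. Each of them annihilates $\prod_{j=0}^{\tilde n}(N-jI)$, so this product is zero. Therefore
\[
\R^{k+n}=X_0\oplus\dots\oplus X_{\tilde n},\qquad X_j=\ker(N-jI).
\]
On $X_j$ the matrices $\bar C\bar A_0^{\,i}$ with $i\ne j$ vanish, so $\bar C\bar A_0^{\,j}$ is injective there. Also $X_{\tilde n}\ne\{\zero\}$, since $\bar C\bar A_0^{\,\tilde n}\ne\zero$. Using $N\bar A_0=\bar A_0(N-I)$, we conclude that
\begin{itemize}
\item[(i)] $\bar G$ acts on each $X_j$ as a positive scalar, namely $1+j\nu$;
\item[(ii)] $\bar A_0$ vanishes on $X_0$ and maps $X_j$ injectively into $X_{j-1}$ for $j\ge1$;
\item[(iii)] $\ker\bar C=\bigoplus_{j\ge1}X_j$.
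\end{itemize}

\noindent\textbf{2) Feasibility.}
We use Finsler's lemma \cite{Boyd}: a quadratic form that is positive definite on $\ker H$ becomes positive definite after adding $\theta|Hx|^2$ with $\theta$ large.

We claim that every triple $(\cA,\cG,\cC)$ with the properties (i)--(iii), for arbitrary positive scalars in (i), admits an inner product $\langle x,x\rangle=x^{\top}Px$ and a matrix $\cL$ such that
\[
\langle x,\cG x\rangle>0,\qquad\langle x,(\cA+\cL\cC+\rho\cG)x\rangle<0\qquad\text{for all }x\ne\zero.
\]
For $(\bar A_0,\bar G,\bar C)$ this gives \eqref{eq:lmi} with $\bar P=P$ and $\bar Y=P\cL$.

We use induction on the number of summands. Split $x=(x_0,x')$ with $x_0\in X_0$ and $x'\in\ker\cC$. Then $\cA x=(\cC'x',\cA'x')$ and $\cG x=(g_0x_0,\cG'x')$, where $g_0>0$ and $(\cA',\cG',\cC')$ satisfies (i)--(iii) with one summand fewer. Take $\langle\cdot,\cdot\rangle'$ and $\cL'$ for this triple, and define
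\[
\langle x,x\rangle=\theta|x_0|^2+\langle x'+\cL'x_0,\,x'+\cL'x_0\rangle'.
\]
(In the base case $x'$ is absent.) For nonzero $x$ with $x_0=\zero$,
\[
\langle x,\cG x\rangle=\langle x',\cG'x'\rangle'>0,\qquad
\langle x,(\cA+\rho\cG)x\rangle=\langle x',(\cA'+\cL'\cC'+\rho\cG')x'\rangle'<0.
\]
The parameter $\theta$ enters the first form only through $\theta g_0|x_0|^2$, so a large $\theta$ makes this form positive definite. Then $\cL=-\theta'P^{-1}\cC^{\top}$ adds $-\theta'|\cC x|^2$ to the second form, and a large $\theta'$ makes it negative definite. The claim follows.

\medskip
\noindent\textbf{3) Homogeneity and continuity.}
By (i)--(iii), $\dn_\sigma$ is a dilation and
\begin{equation}\label{eq:hom}
\bar A_0\bd(s)=e^{\nu s}\bd(s)\bar A_0,\qquad
\bar C\bd(s)=e^s\bar C,\qquad
\Phi(e^s\sigma)=e^{\nu s}\bd(s)\Phi(\sigma).
\end{equation}
The dilation $\dn_\sigma(s)$ multiplies $\psi$ and $\sigma$ by $e^s$, multiplies $\delta$ by $e^{2s}$, and preserves $w$. It therefore multiplies the two right-hand sides in \eqref{eq:err} by $e^{\nu s}\bd(s)$ and $e^{(2+\nu)s}$, respectively. This is item 1).

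On $X_j$ the matrix $\Phi(\sigma)$ acts as $\sigma^{1+(j+1)\nu}$. So for $\nu\ge-\frac1{\tilde n+1}$ it extends continuously to $\sigma=0$, and $D<\infty$. For $\nu>-\frac1{\tilde n+1}$ we have $\Phi(0)=\zero$. Since $w$ is bounded, item 2) follows.

Even for $\nu=-\frac1{\tilde n+1}$ we have $\bar C\Phi(0)=\zero$, so the right-hand sides for $\psi$ and $\xi$ are continuous. At a point with $\sigma=0$, all limit values of $\Phi(\sigma)\bar Lw$ lie in the convex compact set $\{\Phi(0)\bar Lw:|w|\le\sqrt2\}$. Hence, for $\nu\ge-\frac1{\tilde n+1}$, solutions exist locally, and each of them satisfies \eqref{eq:err} a.e.\ with some $w=w(t)$ such that
\begin{equation}\label{eq:w}
|w|\le\sqrt2,\qquad\sigma w=\psi.
\end{equation}

\noindent\textbf{4) Stability.}
Fix a solution. Each entry of the maximum in \eqref{eq:U} is a continuous function of the state, locally Lipschitz where it is positive. So $r$, $\eta$, $V$ and $U$ are locally absolutely continuous in time while $r>0$. On this set define $\lambda$ by $\dot r=\lambda r^{1+\nu}$. From \eqref{eq:err}, \eqref{eq:hom} and \eqref{eq:w} we get $\bar C\eta=(\sigma/r)w$ and
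\[
r^{-\nu}\dot\eta=(F-\lambda\bar G)\eta+\Delta,\qquad
\Delta=\left(\Phi\!\left(\tfrac\sigma r\right)-\tfrac\sigma rI\right)\bar Lw.
\]
Here $\|\Delta\|\le D$, and $\Delta=\zero$ if $r=\sigma$. The LMI says that $\bar PF+F^{\top}\bar P\preceq-\rho Q$. Therefore, a.e.,
\begin{equation}\label{eq:key}
r^{-\nu}\dot V\le-(\rho+\lambda)\,\eta^{\top}Q\eta+2\|\eta\|\,\|\Delta\|.
\end{equation}
By the definition of $U$,
\[
\tfrac{d}{dt}U^{\mu}=\mu e^{\mu cV}\Lambda,\qquad\text{where }\Lambda=\lambda+c\,r^{-\nu}\dot V.
\]
We bound $\Lambda$ by \eqref{eq:key} for each possible value of $r$. Recall that two absolutely continuous functions have the same derivative a.e.\ on the set where they coincide. Put $v=\bar C\eta$, and note that $\psi=rv$ and $\dot\psi=r^{1+\nu}\bar CF\eta$ when $r=\sigma$.

\smallskip
a) \emph{Let $r>\sigma$.} Then $V=R^2$ and $\dot V=0$. Since $\eta^{\top}Q\eta\ge2\beta R^2$, inequality \eqref{eq:key} gives
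\[
\rho+\lambda\le\frac{D}{\beta R}\le\rho-\frac\gamma2 .
\]
Hence $\Lambda=\lambda\le-\gamma/2$.

\smallskip
b) \emph{Let $r=\sigma$ and $\delta\ge0$.} Then $r^2=\xi$ and $|v|^2\le2$, and the equation for $\xi$ reads
\[
\lambda=\tfrac12|v^{\top}\bar CF\eta|-\tfrac\gamma2\left(1-\tfrac12|v|^2\right)^{1+\nu/2}.
\]
Since $s\le s^{1+\nu/2}\le1$ on $[0,1]$, \eqref{eq:kappa} yields $-\gamma/2\le\lambda\le-\gamma/2+\kappa V$. The lower bound and \eqref{eq:key} give $r^{-\nu}\dot V\le-aV$. The upper bound then gives
\[
\Lambda\le-\gamma/2+\kappa V-caV=-\gamma/2.
\]

c) \emph{Let $r=\sigma$ and $\delta<0$.} Then $r^2=|\psi|^2/2$, so $\lambda=\frac12v^{\top}\bar CF\eta$ and $|\lambda|\le\kappa R^2$. By \eqref{eq:key}, $\Lambda\le\kappa R^2(1+2\alpha cR^2)$.

\smallskip
Put $b=\mu\gamma/2$. We have shown that, a.e.\ on $\{U>0\}$,
\begin{equation}\label{eq:Udot}
\tfrac{d}{dt}U^{\mu}\le-b\quad\text{if }\delta\ge0,\qquad\qquad
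\tfrac{d}{dt}U^{\mu}\le\mu M\quad\text{if }\delta<0.
\end{equation}
On the other hand, $\dot\delta=|\psi^{\top}\dot\psi|-\psi^{\top}\dot\psi-\gamma\lfloor\delta\rceil^{1+\nu/2}\ge-\gamma\lfloor\delta\rceil^{1+\nu/2}$, so
\begin{equation}\label{eq:ddot}
\tfrac{d}{dt}\delta_-^{\mu/2}\le-b\quad\text{if }\delta<0.
\end{equation}
Apply Lemma \ref{lem:cmp} to \eqref{eq:Udot} and \eqref{eq:ddot}. Up to the first time at which $\delta\ge0$, we obtain
\[
W(\varepsilon_\sigma(t))-W(\varepsilon_\sigma(0))\le\mu Mt-(1+2M/\gamma)bt=-bt.
\]
From that time on, $\delta_-$ stays zero, and $W=U^{\mu}$ decreases at rate at least $b$ until it vanishes, after which it stays zero. This proves \eqref{eq:decay} on the interval of existence.

Finally, $r\le U\le e^{cR^2}r$, so $W$ is continuous and $W(\zero)=0$. The inequalities
\[
\|\zeta/R\|_{\bd}\le U,\qquad-\delta_-\le\xi\le U^2
\]
show that the sublevel sets of $W$ are bounded and shrink to the origin as the level tends to zero. Hence \eqref{eq:decay} implies that all solutions exist for all $t\ge0$, that the origin is Lyapunov stable, and that $\varepsilon_\sigma(t)=\zero$ for $t\ge W(\varepsilon_\sigma(0))/b$. \hfill$\square$

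\subsection{The proof of Corollary \ref{cor:rob}}
We have $\bar G\bar E=\mu\bar E$, so $\bd(-\ln r)\bar E=r^{\nu}\bar E$. Also $\bar C\bar E=\zero$. Thus the perturbation leaves the equations for $\psi$ and $\xi$ unchanged, and it adds to $\Delta$ a vector of norm at most $\omega$. Repeat Step 4 with $c=2\kappa/a$ and $R=1+2(D+\omega)/a$. Case a) holds with $D+\omega$ in place of $D$, and the bound in case c) grows by $2cR\omega$. In case b),
\[
\Lambda\le-\frac\gamma2-\kappa V+\frac{4\kappa\omega}{a}\sqrt V\le-\frac{\gamma'}2,
\qquad\gamma'=\gamma-\frac{8\kappa\omega^2}{a^2}\in(0,\gamma].
\]
So \eqref{eq:decay} holds for all admissible $q$, with a larger $M$ and with $\gamma'$ in place of $\gamma$ in \eqref{eq:W} and \eqref{eq:decay}. \hfill$\square$

\end{document}
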